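\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\perm}{\operatorname{perm}}
\newcommand{\permB}{\perm_{\mathrm{B}}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\defeq}{\triangleq}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\mT}{\mathbf{T}}
\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\vomega}{\boldsymbol{\omega}}
\newcommand{\vpi}{\boldsymbol{\pi}}
\newcommand{\oB}{\vomega_{\mathrm{B}}}
\newcommand{\oM}{\vomega_{\mathrm{B},M}}
\newcommand{\cone}{\mathcal{K}(\mH)}
\newcommand{\wps}{w_{\mathrm{p}}}
\newcommand{\wmin}{w_{\mathrm{p}}^{\mathrm{min}}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}

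\title{The Distance from Bethe Permanent Vectors to Pseudocodewords: A Sharp Factor of Two per Check of Degree Three or More}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vontobel conjectured that the Bethe permanents of certain submatrices of a binary parity-check matrix form a pseudocodeword, and Smarandache proved this when all rows have weight at most two. We determine how far her result extends. If at most $k$ rows have weight three or more, where $k\geq 2$, then the Bethe permanent vector lies between a pseudocodeword and $2^{k-2}$ times that pseudocodeword. When the row weights are unrestricted, this constant is best possible for every $k$, even for column weight at most three and arbitrarily large girth. As a consequence, the minimum AWGNC pseudo-weight is at most $4^{k-2}$ times the pseudo-weight of any non-zero Bethe permanent vector, and we show that this is optimal within a factor of $60$. For each cover degree $M\geq 2$, we prove that the degree-$M$ Bethe permanent vectors of all such matrices are pseudocodewords if and only if $k\leq 2$.
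\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n}~\cite{MD}, MacKay and Davey bounded the minimum distance of certain codes by assembling codewords from determinants of submatrices of the parity-check matrix. Smarandache and Vontobel~\cite{SV} found a real-valued counterpart. Choose $m+1$ columns of an $m\times n$ parity-check matrix $\mH$, delete them one at a time, and record the permanents of the resulting square matrices. The vector so obtained lies in the fundamental cone of $\mH$, whose elements, the pseudocodewords, govern the errors of linear programming decoding~\cite{KV,FWK}. It therefore gives an upper bound on the minimum pseudo-weight whenever it is non-zero.

Permanents are hard to compute exactly, whereas Bethe permanents can be obtained by convex optimization. Vontobel conjectured in~\cite[Sec.~IX]{V} that the \emph{Bethe permanent vector} $\oB$, built in the same way from Bethe permanents, is again a pseudocodeword. Smarandache~\cite{S} recast the conjecture as a cofactor expansion inequality. She established it for matrices whose rows have weight at most two and for two families of nearly all-one matrices.\footnote{The text following Conjecture~63 in~\cite{V} refers to Smarandache for a proof. The version of~\cite{S} discussed here claims only special cases.} She also studied the analogous vectors $\oM$ arising from covers of a fixed degree $M$, and proposed using Bethe permanent vectors to bound the minimum pseudo-weight of large matrices.

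In this paper we find the exact cost of dropping her assumption on the row weights. Call a row \emph{heavy} if it has at least three ones in the chosen columns, and suppose that at most $k$ rows are heavy, $k\geq 2$. We prove that there is a pseudocodeword $\vect{c}$ with
\begin{align}\label{eq:intro}
 \vect{c}\leq \oB\leq 2^{k-2}\,\vect{c},
\end{align}
and that for no $k$ can the constant be lowered (Theorem~\ref{thm:main}). The matrices that approach it have growing row weights. Thus the conjecture holds with two heavy rows and can fail with three, and each further heavy row doubles the worst possible failure. For the proposed application, the pseudo-weight of $\oB\neq\vect{0}$ must be multiplied by a correction factor before it bounds the minimum pseudo-weight. The least valid factor lies between $4^{k-2}/60$ and $4^{k-2}$ (Theorem~\ref{thm:weight}). The threshold between two and three heavy rows is the same for every $M\geq 2$ (Theorem~\ref{thm:M}). This also proves an inequality that was checked in~\cite{S} by plotting.

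Much is known about the ratio of the permanent to the Bethe permanent of an $m\times m$ matrix. It is at least $1$ by a theorem of Gurvits~\cite{G}, which Huang, Kashyap and Vontobel~\cite{HKV} extended to degree $M$. It is at most $2^{m/2}$ by Anari and Rezaei~\cite{AR}, and at most $2^{2m/g}$ for girth at least $g$ by Dong and Jain~\cite{DJ}. Together with~\cite{SV}, these results give~\eqref{eq:intro} with the constant $2^{m/2}$ or $2^{2m/g}$. Such bounds are smaller than ours when most rows are heavy, but they do not stay bounded for fixed $k$. Moreover, the ratio tends to $e^{k-1}$ on submatrices of our extremal examples, so a worst-case bound on the ratio does not yield~\eqref{eq:intro}.

Our proof estimates how much Bethe entropy one row loses when the column matched to another row is revealed. The same quantity appears in~\cite{DJ}, where a combination of such losses is bounded from below. We bound it from above, using Alexandrov's inequality for permanents. The way in which that inequality produces a factor of two follows the correlation bound of Huh, Schr\"oter and Wang~\cite{HSW}. We also use two standard tools: maximum-entropy distributions with given marginals (see, e.g.,~\cite{SiV}) and the bound on mutual information by maximal leakage~\cite{IWK}.

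The paper is organized in the following way. Sections~\ref{sec:mot} and~\ref{sec:num} show on examples where the factor of two comes from. Section~\ref{sec:def} contains the definitions and the known formulas. Section~\ref{sec:red} reduces the problem to protomatrices, Section~\ref{sec:chain} gives the construction, and Section~\ref{sec:main} proves the matching upper bound. Pseudo-weights are treated in Section~\ref{sec:weight} and covers of finite degree in Section~\ref{sec:M}. Section~\ref{sec:concl} lists what remains open. Three lemmas are proved in the Appendix.

\subsection{Motivational Example}\label{sec:mot}

\begin{example}\label{ex:mot}
Checks of degree two tie variables into a repetition code, which behaves like a single variable. Another check may meet this repetition code in $L$ places. In this way a binary matrix can imitate a protograph with parallel edges, such as the one with protomatrix
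\begin{align*}
 \begin{bmatrix}1&1&0&1\\0&L&L&0\\0&0&L&L\end{bmatrix}.
\end{align*}
The Bethe permanent is a maximum over fractional perfect matchings, and a row that spreads its unit of mass evenly over $L$ edges contributes a factor close to $L/e$. If any column but the first is deleted, each of the last two rows is confined to one bundle of $L$ edges. If the first column is deleted, the first row can split its mass in half, and then both other rows can use all $2L$ edges. So $\oB$ is asymptotically proportional to $(4,1,1,1)$. The first check requires the first component to be at most the sum of the second and the fourth, and it is violated by a factor tending to $2$.
\end{example}

\subsection{Numerical Example}\label{sec:num}

\begin{example}\label{ex:num}
For $L=2$ we may take
\begin{align*}
 \mH=\begin{bmatrix}
 1&1&0&0&0&0&1\\
 0&1&1&1&1&0&0\\
 0&0&0&1&1&1&1\\
 0&1&1&0&0&0&0\\
 0&0&0&1&1&0&0\\
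 0&0&0&0&0&1&1
 \end{bmatrix}.
\end{align*}
The vector of permanents is the pseudocodeword $(8,4,4,4,4,4,4)$. Lemma~\ref{lem:chain} below gives $\oB=(729/256,1,1,1,1,1,1)$, which violates the first check by the factor $729/512\approx 1.42$. For $L=3,5,10$ the corresponding factors are about $1.64$, $1.79$ and $1.90$. We will see that no matrix with three heavy rows, of whatever size, exceeds $2$.
\end{example}

\section{Definitions, the Conjecture and Known Formulas}\label{sec:def}

We write $[n]\defeq\{1,\ldots,n\}$ and denote the $l$th unit vector by $\vect{e}_l$. Inequalities between vectors are componentwise. Logarithms are natural and $0\log 0=0$. The support of the $i$th row of $\mH$ is $N(i)$, and $\mH_\beta$ is the submatrix formed by the columns in $\beta$.

\begin{definition}
The \emph{fundamental cone} $\cone$ of a binary $m\times n$ matrix $\mH$ consists of the real vectors $\vect{c}\geq\vect{0}$ with
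\begin{align}\label{eq:cone}
 c_j\leq\sum_{l\in N(i)\setminus j}c_l\qquad\text{for all } i\in[m],\ j\in N(i).
\end{align}
Its elements are the \emph{pseudocodewords}. The (AWGNC) \emph{pseudo-weight} of any non-zero vector $\vomega\geq\vect{0}$ is $\wps(\vomega)\defeq\|\vomega\|_1^2/\|\vomega\|_2^2$. Its minimum over the non-zero pseudocodewords is $\wmin(\mH)$.
\end{definition}

\begin{definition}
Let $\mT=(t_{ij})$ be a non-negative square matrix. Replace each entry by the block $t_{ij}P_{ij}$, where the $P_{ij}$ are independent, uniformly random $M\times M$ permutation matrices. The $M$th root of the expected permanent of the result is $\perm_{\mathrm{B},M}(\mT)$, and $\permB(\mT)\defeq\limsup_{M\to\infty}\perm_{\mathrm{B},M}(\mT)$.

For $\beta\subseteq[n]$ of size $m+1$, the vectors $\vpi$, $\oM$ and $\oB$ vanish outside $\beta$. At $l\in\beta$ their components are $\perm(\mH_{\beta\setminus l})$, $\perm_{\mathrm{B},M}(\mH_{\beta\setminus l})$ and $\permB(\mH_{\beta\setminus l})$, respectively.
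\end{definition}

It is shown in~\cite{SV} that $\vpi\in\cone$ always. Vontobel's conjecture asserts that $\oB\in\cone$. A vector supported in $\beta$ is a pseudocodeword of $\mH$ exactly when its restriction is one of $\mH_\beta$. We therefore assume from now on that $n=m+1$ and $\beta=[n]$. A row is \emph{heavy} if its weight is at least $3$.

\begin{definition}
The \emph{distortion} $\delta(\vomega)$ of a vector $\vomega\geq\vect{0}$ is the infimum of the numbers $C\geq1$ such that $\vect{c}\leq\vomega\leq C\vect{c}$ for some $\vect{c}\in\cone$. We let $C(k)$ and $C_M(k)$ be the suprema of $\delta(\oB)$ and $\delta(\oM)$ over all $m$ and all binary $m\times(m+1)$ matrices with at most $k$ heavy rows.
\end{definition}

\begin{remark}\label{rem:lp}
By~\eqref{eq:cone}, the componentwise maximum of two pseudocodewords is a pseudocodeword. Hence there is a greatest pseudocodeword $\vect{c}\leq\vomega$. It solves the linear program that maximizes $\sum_jc_j$, and it is an optimal choice in the definition of $\delta$. In particular, $\delta(\vomega)=1$ if and only if $\vomega\in\cone$. The distortion is invariant under positive scaling, and it controls every check:
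\begin{align}\label{eq:local}
 \omega_j\leq\delta(\vomega)\sum_{l\in N(i)\setminus j}\omega_l\qquad(j\in N(i))
\end{align}
whenever $\delta(\vomega)$ is finite.
\end{remark}

Put $\eta(x)\defeq-(1-x)\log(1-x)$ for $x\in[0,1]$. For a probability vector $\vect{q}$, let
\begin{align*}
 h(\vect{q})\defeq-\sum_jq_j\log q_j,\qquad
 \Phi(\vect{q})\defeq\sum_j\eta(q_j),\qquad
 S(\vect{q})\defeq h(\vect{q})-\Phi(\vect{q}).
\end{align*}
The function $\eta$ is concave and vanishes at $0$, so $\eta(x+y)\leq\eta(x)+\eta(y)$. Expanding the definition gives
\begin{align}\label{eq:split}
 S(1-x,\,x\vect{q})=\eta(x)+x\,h(\vect{q})-\sum_j\eta(xq_j).
\end{align}
In particular, $S$ vanishes on probability vectors with at most two non-zero entries.

\begin{theorem}[from {\cite[Cor.~15 and Secs.~IV, VI]{V}}]\label{thm:V}
The function $S$ is concave and non-negative on every probability simplex. If $\mT\geq0$ and $\perm(\mT)>0$, then
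\begin{align*}
 \log\permB(\mT)=\max_\gamma\Big(\sum_{i,j}\gamma_{ij}\log t_{ij}+\sum_iS(\gamma_i)\Big),
\end{align*}
where $\gamma$ ranges over the doubly stochastic matrices that vanish wherever $\mT$ does, and $\gamma_i$ is the $i$th row of $\gamma$.
\end{theorem}

By concavity and symmetry, the maximum of $S$ on $L$ coordinates is attained at the uniform vector. It equals $\log b(L)$, where
\begin{align*}
 b(L)\defeq L\Big(1-\frac1L\Big)^{L-1},\qquad b(1)=b(2)=1,\quad b(3)=\frac43,\quad b(4)=\frac{27}{16},\quad \lim_{L\to\infty}\frac{b(L)}{L}=\frac1e .
\end{align*}

Let $\Gamma(\mH)$ be the set of non-negative $m\times(m+1)$ matrices that vanish wherever $\mH$ does, have row sums $1$, and have column sums at most $1$. For $\gamma\in\Gamma(\mH)$, put
\begin{align*}
 s(\gamma)\defeq\sum_iS(\gamma_i),\qquad p_l(\gamma)\defeq1-\sum_i\gamma_{il}.
\end{align*}
We call $\vect{p}(\gamma)$ the \emph{deficiency} of $\gamma$. It is a probability vector, and appending it to $\gamma$ as a row gives a doubly stochastic matrix. Theorem~\ref{thm:V} says that
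\begin{align}\label{eq:var}
 \log\omega_{\mathrm{B},l}=\max\{s(\gamma):\gamma\in\Gamma(\mH),\ \vect{p}(\gamma)=\vect{e}_l\}.
\end{align}
The counterpart for degree $M$ (see~\cite{V,HKV}) is
\begin{align}\label{eq:sum}
 \omega_{\mathrm{B},M,l}^M=\sum_{\substack{\gamma\in\Gamma(\mH),\ \vect{p}(\gamma)=\vect{e}_l\\ M\gamma\text{ integral}}}\ \prod_iW(M\gamma_i),
 \qquad W(\vect{a})\defeq M!^2\prod_j\frac{(M-a_j)!}{M!\,a_j!}.
\end{align}
To see~\eqref{eq:sum}, count the perfect matchings of the lifting that use $a_{ij}$ entries of block $(i,j)$. The rows and columns can be allotted to the blocks in $M!^{2m}/\prod_{i,j}a_{ij}!^2$ ways, and $P_{ij}$ respects a given allotment with probability $\binom{M}{a_{ij}}^{-1}$. Note that $W(M\gamma_i)=1$ if $\gamma_i$ has at most two non-zero entries.

By these formulas and the Birkhoff--von Neumann theorem, $\vpi$, $\oM$ and $\oB$ all have the support
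\begin{align*}
 V\defeq\{l:\ p_l(\gamma)>0\text{ for some }\gamma\in\Gamma(\mH)\}.
\end{align*}

\section{The Distortion of Bethe Permanent Vectors}

\subsection{A Reduced Form of the Problem}\label{sec:red}

In~\cite{S}, permanents of sparse block matrices are computed by eliminating rows of weight two. The same idea shows that $k$ is the effective size of our problem.

\begin{definition}
Let $\theta$ be a $k\times(k+1)$ matrix of non-negative integers with row sums at least $3$. An \emph{expansion} of the protomatrix $\theta$ is a binary matrix whose columns are partitioned into non-empty \emph{classes} $X_t$, one for each column $t$ of $\theta$, and whose rows are the following:
\begin{itemize}
\item $k$ heavy rows, the $i$th of which has $\theta_{it}$ ones in $X_t$;
\item for each $t$, a set of $|X_t|-1$ rows of weight $2$, whose supports are the edges of a spanning tree of $X_t$.
\end{itemize}
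We allow $k=0$. Every expansion has one more column than it has rows.
\end{definition}

\begin{lemma}\label{lem:tree}
Let $\mH$ be an expansion of $\theta$ and let $l$ be a column. Choose a probability vector on the support of each heavy row. These vectors extend to some $\gamma\in\Gamma(\mH)$ with $\vect{p}(\gamma)=\vect{e}_l$ if and only if together they put mass $0$ on the class of $l$ and mass $1$ on every other class. The extension is unique, and if the chosen entries are multiples of $1/M$, then so are all entries of $\gamma$. Consequently, $\oB$ and $\oM$ are constant on each class, with values that depend only on $\theta$.
\end{lemma}

\begin{IEEEproof}
Let $z_j$ be the mass that the heavy rows put on column $j$, increased by $1$ if $j=l$, and write $z(Y)\defeq\sum_{j\in Y}z_j$. A class $X$ needs total mass $|X|$ and receives $|X|-1$ from its tree, so $z(X)=1$ is necessary.

Assume that $z(X)=1$. An edge of the tree splits $X$ into two parts $Y$ and $Y'$. The same count for $Y$ forces this edge to put mass $1-z(Y)=z(Y')$ on its endpoint in $Y$. These forced masses are non-negative, they sum to $1$ along each edge, and they bring the total at each column to $z(X)=1$. The last assertion follows from~\eqref{eq:var} and~\eqref{eq:sum}, since rows of weight $2$ have $S=0$ and $W=1$.
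\end{IEEEproof}

\begin{lemma}\label{lem:red}
The suprema $C(k)$ and $C_M(k)$ do not change if $\mH$ is restricted to expansions that have at most $k$ heavy rows and satisfy $V=[n]$.
\end{lemma}

\begin{IEEEproof}
If $V=\emptyset$, the distortions equal $1$. Suppose that $V\neq\emptyset$. Let row $i$ have a one in a column $l\in V$, and let $\gamma_{ij}>0$ for some $\gamma\in\Gamma(\mH)$ and $j\neq l$. After averaging $\gamma$ with another element of $\Gamma(\mH)$, we may assume that $p_l(\gamma)>0$. Moving a small mass from $(i,j)$ to $(i,l)$ then shows that $j\in V$.

So, in each row that meets $V$, we may erase the ones outside $V$. This changes neither $\Gamma(\mH)$ nor the set of pseudocodewords supported in $V$. The matrix is now a direct sum of a block $\mH'$ with column set $V$ and a second block. The second block is square, because its columns never have a deficiency. By~\eqref{eq:var} and~\eqref{eq:sum}, it contributes the same positive factor to all components. We may therefore replace $\mH$ by $\mH'$, which has at most $k$ heavy rows.

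The matrix $\mH'$ has no zero row. It has no row of weight $1$ either, since its vector $\vpi$ is a positive pseudocodeword. View the rows of weight $2$ as edges on $V$, and let $X$ be a connected component. The rows that form its edges can be matched into $X$ while avoiding one given column of $X$. So there are at most $|X|-1$ of them, and they form a tree. Counting rows now shows that the number of components exceeds the number of heavy rows by one. Hence $\mH'$ is an expansion.
\end{IEEEproof}

\subsection{Case of a Protomatrix of the Form \eqref{eq:chain}}\label{sec:chain}

Let $r,L,L'\geq1$ with $L+L'\geq3$, and consider
\begin{align}\label{eq:chain}
 \theta=\begin{bmatrix}
 1&1&0&\cdots&0&1\\
 0&L&L'&&&\\
 0&&L&L'&&\\
 \vdots&&&\ddots&\ddots&\\
 0&&&&L&L'
 \end{bmatrix}.
\end{align}
The rows are labeled $0,\ldots,r$ and the columns $*,0,\ldots,r$. Row $0$ has ones in columns $*$, $0$ and $r$. Row $i\geq1$ has $L$ in column $i-1$ and $L'$ in column $i$. In the expansions below, the class $X_*$ is a single column, also called $*$.

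\begin{lemma}\label{lem:chain}
An expansion of~\eqref{eq:chain} has $r+1$ heavy rows and satisfies
\begin{align*}
 \omega_{\mathrm{B},*}=b(L+L')^r,\qquad
 \omega_{\mathrm{B},l}=b(L)^t\,b(L')^{r-t}\quad(l\in X_t,\ 0\leq t\leq r).
\end{align*}
It can be chosen to have column weights at most $3$ and girth at least any given $g$.
\end{lemma}

\begin{IEEEproof}
We apply Lemma~\ref{lem:tree} and~\eqref{eq:var}. If the deficiency is at $l\in X_t$, then row $0$ must put all its mass on $*$. The other heavy rows and classes form a path. Working inward from its ends, we find that row $i$ puts all its mass on $X_{i-1}$ if $i\leq t$, and on $X_i$ if $i>t$. Within these classes the rows can be optimized separately, which gives the second formula.

If the deficiency is at $*$, then row $0$ puts some mass $x\in[0,1]$ on $X_0$ and $1-x$ on $X_r$, and it contributes $S=0$. Each row $i\geq1$ must put $1-x$ on $X_{i-1}$ and $x$ on $X_i$. For $x=L'/(L+L')$ all these rows can be uniform at once, which gives the first formula.

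For the last assertion, let the trees be long paths, and attach the ones of the heavy rows at distinct columns that are at least $g$ apart along them. Every column then has weight at most $3$. Every cycle of the Tanner graph runs along a path between two such columns, so it has length at least $g$.
\end{IEEEproof}

\subsection{Case of an Arbitrary $\mH$ with $k$ Heavy Rows}\label{sec:main}

\begin{theorem}\label{thm:main}
For every $k\geq2$,
\begin{align*}
 C(k)=2^{k-2}.
\end{align*}
Explicitly, if $\mH$ has at most $k$ heavy rows, then the greatest pseudocodeword $\vect{c}\leq\oB$ satisfies $\oB\leq2^{k-2}\vect{c}$. For every $g$, the supremum is the same when taken over matrices with column weights at most $3$ and girth at least $g$.
\end{theorem}

The upper bound needs some preparation. We first write a fractional matching as a mixture of fractional matchings that each miss one whole column, in such a way that no row varies much across the mixture.

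\begin{lemma}\label{lem:dec}
Let $\gamma\in\Gamma(\mH)$ have deficiency $\vect{p}$. There are matrices $\gamma^l\in\Gamma(\mH)$, $l\in\supp(\vect{p})$, such that
\begin{align*}
 \gamma=\sum_lp_l\gamma^l,\qquad \vect{p}(\gamma^l)=\vect{e}_l,\qquad
 \sum_j\max_l\gamma^l_{ij}\leq2\quad\text{for every row } i.
\end{align*}
\end{lemma}
\begin{IEEEproof} See Appendix~\ref{app:dec}. \end{IEEEproof}

\begin{lemma}\label{lem:info}
Let $\vect{p}$ and $\vect{q}^l$, $l\in\supp(\vect{p})$, be probability vectors with $\sum_j\max_lq^l_j\leq2$. Then
\begin{align*}
 S\Big(\sum_lp_l\vect{q}^l\Big)-\sum_lp_lS(\vect{q}^l)\leq\min\{\log2,\ \Phi(\vect{p})\}.
\end{align*}
\end{lemma}
\begin{IEEEproof} See Appendix~\ref{app:info}. \end{IEEEproof}

\begin{corollary}\label{cor:loss}
Let $\kappa\geq1$, and suppose that at most $\kappa$ rows of $\gamma\in\Gamma(\mH)$ have three or more non-zero entries. Then the matrices of Lemma~\ref{lem:dec} satisfy
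\begin{align*}
 s(\gamma)-\Phi(\vect{p})-\sum_lp_l\,s(\gamma^l)\leq(\kappa-1)\log2.
\end{align*}
\end{corollary}

\begin{IEEEproof}
Each $\gamma^l$ vanishes wherever $\gamma$ does, so rows with at most two non-zero entries contribute nothing. By Lemma~\ref{lem:info}, $s(\gamma)-\sum_lp_ls(\gamma^l)\leq\kappa\min\{\log2,\Phi(\vect{p})\}\leq\Phi(\vect{p})+(\kappa-1)\log2$.
\end{IEEEproof}

This corollary already bounds the violation of any single check. To repair all checks at once, we must also show that the violations do not accumulate along the Tanner graph. For a positive vector $\vect{c}$, say that row $i$ is \emph{tight at} $l\in N(i)$ if $c_l=\sum_{j\in N(i)\setminus l}c_j$, and put
\begin{align*}
 F_{\vect{c}}(\gamma)\defeq s(\gamma)-\Phi(\vect{p}(\gamma))-\sum_lp_l(\gamma)\log c_l .
\end{align*}
The next lemma says that a deficiency can be pushed through a tight row without decreasing $F_{\vect{c}}$.

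\begin{lemma}\label{lem:push}
Let $\vect{c}$ be positive, let row $i$ be tight at $l$, and let $\gamma\in\Gamma(\mH)$ have $p_l(\gamma)>0$. There is a $\gamma'\in\Gamma(\mH)$ that differs from $\gamma$ only in row $i$ and satisfies
\begin{align*}
 \gamma'_{il}=\gamma_{il}+p_l(\gamma),\qquad F_{\vect{c}}(\gamma')\geq F_{\vect{c}}(\gamma).
\end{align*}
\end{lemma}
\begin{IEEEproof} See Appendix~\ref{app:push}. \end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
For the lower bound, take $r=k-1$ and $L=L'$ in Lemma~\ref{lem:chain}. Inequality~\eqref{eq:local} for row $0$ and column $*$ gives
\begin{align*}
 \delta(\oB)\geq\frac12\Big(\frac{b(2L)}{b(L)}\Big)^{k-1},
\end{align*}
and the right side tends to $2^{k-2}$ as $L\to\infty$.

For the upper bound, let $\mH$ be as in Lemma~\ref{lem:red}, write $\vomega\defeq\oB$, and let $\vect{c}$ be the greatest pseudocodeword below $\vomega$. It is positive, since it dominates a small multiple of $\vpi$. Both $\vect{c}$ and $\vomega$ are constant on classes, so
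\begin{align*}
 U\defeq\{l:\ c_l<\omega_l\}
\end{align*}
is a union of classes.

\emph{Step 1: there is an injective map $\rho$ from $U$ to the rows such that $\rho(l)$ is tight at $l$.}
Let $X\subseteq U$ be a class. Some heavy row is tight at a column of $X$. Otherwise we could multiply $\vect{c}$ on $X$ by a number slightly above $1$ and still have a pseudocodeword below $\vomega$. Choose such a column as the root of the tree on $X$, and assign that heavy row to it. To every other column of $X$, assign the row of weight $2$ that joins it to its parent; this row is tight at both its columns. If a heavy row $i$ is tight at $l$, then $c_l>c_j$ for all $j\in N(i)\setminus l$, because $\vect{c}$ is positive. So a heavy row is tight at no more than one column, and $\rho$ is injective.

\emph{Step 2: the deficiency can be moved out of $U$.}
It suffices to bound $\omega_j/c_j$ when $j\in U$ is a root. In that case $\rho(j)$ is heavy. Consider the compact set
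\begin{align*}
 \mathcal{G}\defeq\big\{\gamma\in\Gamma(\mH):\ \gamma_{\rho(j),j}=1,\ F_{\vect{c}}(\gamma)\geq\log(\omega_j/c_j)\big\}.
\end{align*}
A maximizer in~\eqref{eq:var} with deficiency $\vect{e}_j$ has $F_{\vect{c}}=\log(\omega_j/c_j)$. Applying Lemma~\ref{lem:push} to it, with row $\rho(j)$, shows that $\mathcal{G}\neq\emptyset$.

Choose $\gamma\in\mathcal{G}$ to maximize $\sum_{l\in U}\gamma_{\rho(l),l}$, and let $\vect{p}$ be its deficiency. Then $p_j=0$. If $p_l>0$ for another $l\in U$, then Lemma~\ref{lem:push} with row $\rho(l)$ would give an element of $\mathcal{G}$ with a larger sum, because $\rho$ is injective. Hence $\vect{p}$ vanishes on $U$, that is, $c_l=\omega_l$ whenever $p_l>0$.

\emph{Step 3: the estimate.}
Row $\rho(j)$ is heavy in $\mH$, but it has a single non-zero entry in $\gamma$. So Corollary~\ref{cor:loss} applies with $\kappa=k-1$. By~\eqref{eq:var}, $s(\gamma^l)\leq\log\omega_l=\log c_l$ whenever $p_l>0$. Therefore
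\begin{align*}
 \log\frac{\omega_j}{c_j}\leq F_{\vect{c}}(\gamma)\leq s(\gamma)-\Phi(\vect{p})-\sum_lp_l\,s(\gamma^l)\leq(k-2)\log2 .
\end{align*}
This proves $C(k)\leq2^{k-2}$. The explicit form for a general $\mH$ follows from Remark~\ref{rem:lp}.
\end{IEEEproof}

We also obtain the sharp form of the cofactor inequality of~\cite{S}, for arbitrary non-negative entries. Let $\mT^{(l)}$ denote $\mT$ without its first row and its $l$th column.

\begin{corollary}\label{cor:cofactor}
Let $\kappa\geq1$, and let $\mT$ be a non-negative square matrix of order at least $2$ in which at most $\kappa$ rows other than the first have three or more non-zero entries. Then
\begin{align*}
 \permB(\mT)\leq2^{\kappa-1}\sum_lt_{1l}\,\permB(\mT^{(l)}).
\end{align*}
For each $\kappa$ the constant is best possible, even for binary matrices.
\end{corollary}

\begin{IEEEproof}
We may assume that $\perm(\mT)>0$. Take a maximizer in Theorem~\ref{thm:V}, with first row $\vect{p}$ and remaining rows $\gamma$. Then $\vect{p}$ is the deficiency of $\gamma$. Apply Corollary~\ref{cor:loss} to $\gamma$, with the support pattern of these rows of $\mT$ in the role of $\mH$. The term $\sum\gamma_{ij}\log t_{ij}$ is linear and $S(\vect{p})=h(\vect{p})-\Phi(\vect{p})$, so
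\begin{align*}
 \log\permB(\mT)\leq(\kappa-1)\log2+\sum_{l\in\supp(\vect{p})}p_l\log\frac{t_{1l}\permB(\mT^{(l)})}{p_l}.
\end{align*}
Jensen's inequality gives the claim. For sharpness, delete column $*$ from the matrices of Lemma~\ref{lem:chain} with $r=\kappa$ and $L=L'\to\infty$.
\end{IEEEproof}

\begin{remark}\label{rem:bounded}
Suppose that all row weights are at most $d$, where $d\in\{3,4\}$. Each row then loses at most $S(\gamma_i)\leq\log b(d)$ in Corollary~\ref{cor:loss}, and the same proof gives $\delta(\oB)\leq b(d)^{k-2}$. Lemma~\ref{lem:chain} with $(L,L')=(d-2,2)$ gives such matrices with $\delta(\oB)\geq b(d)^{k-1}/2$. So the exact base of growth in $k$ is $4/3$ for row weights at most $3$, and $27/16$ for row weights at most $4$.
\end{remark}

\subsection{Bounds on the Minimum Pseudo-Weight}\label{sec:weight}

\begin{theorem}\label{thm:weight}
If $\mH$ has at most $k$ heavy rows, $k\geq2$, and $\oB\neq\vect{0}$, then
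\begin{align*}
 \wmin(\mH)\leq4^{k-2}\,\wps(\oB).
\end{align*}
For every $k\geq3$, there is a matrix with $k$ heavy rows and $\oB\neq\vect{0}$ for which $\wmin(\mH)\geq\frac{1}{60}\,4^{k-2}\,\wps(\oB)$.
\end{theorem}

\begin{IEEEproof}
The pseudocodeword $\vect{c}$ of Theorem~\ref{thm:main} has $\|\vect{c}\|_1\leq\|\oB\|_1$ and $\|\vect{c}\|_2\geq2^{2-k}\|\oB\|_2$. This proves the first claim.

For the second, let $r\defeq k-3$ and let $L\geq2$ and $\Lambda\geq1$ be integers. We use an expansion with three single-column classes $*$, $a$, $a'$ and further classes $X_0,\ldots,X_r$. Give each $X_t$ first $L$ columns, then add $\Lambda L$ columns to $X_0$, and then add $\Lambda L$ columns to $X_r$. The $k$ heavy rows are:
\begin{itemize}
\item a row with ones at $*$, $a$ and $a'$;
\item two end rows, one with a one at $a$ and $L$ ones in $X_0$, the other with a one at $a'$ and $L$ ones in $X_r$;
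\item for each $i\in[r]$, a row with $L$ ones in $X_{i-1}$ and $L$ ones in $X_i$.
\end{itemize}

Let $\vect{c}$ be any pseudocodeword with $\|\vect{c}\|_1=1$, and let $x_t$ be its value on $X_t$. The checks give
\begin{align*}
 c_*\leq c_a+c_{a'}\leq L(x_0+x_r)\leq1/\Lambda,
\end{align*}
so $c_*^2+c_a^2+c_{a'}^2\leq2/\Lambda^2$. Each remaining component is at most $1/L$, so the remaining squares sum to at most $1/L$. Hence
\begin{align}\label{eq:wmin}
 \wmin(\mH)\geq\big(2/\Lambda^2+1/L\big)^{-1}.
\end{align}

As in Lemma~\ref{lem:chain}, a deficiency outside $*$ confines each heavy row to one class. This gives $\omega_{\mathrm{B},a}=\omega_{\mathrm{B},a'}=b(L)^{r+1}$, and $\omega_{\mathrm{B},l}=b(L)^r$ on every $X_t$. For a deficiency at $*$, let each heavy row put mass $1/2$, evenly spread, on each of its two classes other than $*$. By~\eqref{eq:split} and $\eta(x)\leq x$, each end row then has $S\geq\frac12\log(2L/e)$. Hence $\omega_{\mathrm{B},*}\geq(2L/e)\,b(2L)^r$. Also $\omega_{\mathrm{B},*}\leq2^{k-1}\omega_{\mathrm{B},a}$, by Theorem~\ref{thm:main} and~\eqref{eq:local}. As $L\to\infty$ with $k$ and $\Lambda$ fixed, we obtain
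\begin{align*}
 \frac{\|\oB\|_2}{\omega_{\mathrm{B},a}}\geq2^{k-2}-o(1),\qquad
 \frac{\|\oB\|_1}{\omega_{\mathrm{B},a}}\leq e\,(2\Lambda+r+1)+2+2^{k-1}+o(1).
\end{align*}
Together with~\eqref{eq:wmin}, this yields
\begin{align*}
 \liminf_{L\to\infty}\frac{\wmin(\mH)}{\wps(\oB)}\geq\frac{4^{k-2}\,\Lambda^2}{2\,\big(e(2\Lambda+r+1)+2+2^{k-1}\big)^2}.
\end{align*}
As $\Lambda\to\infty$, the right side tends to $4^{k-2}/(8e^2)$, and $8e^2<60$.
\end{IEEEproof}

For $k=2$, the first inequality is an equality for $\mH=[1\ \ 1]$. For $k=5$, the second statement already gives a matrix whose Bethe permanent vector has smaller pseudo-weight than every non-zero pseudocodeword.

\subsection{Case of Covers of Finite Degree $M$}\label{sec:M}

\begin{theorem}\label{thm:M}
Let $M\geq1$. If $\mH$ has at most two heavy rows, then $\oM\in\cone$. For every $k\geq2$,
\begin{align}\label{eq:CM}
 \frac12\Bigg(\sum_{v=0}^M\binom{M}{v}^{k-1}\Bigg)^{1/M}\leq C_M(k)\leq\Big(\frac{M^M}{M!}\Big)^{k/M}.
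\end{align}
In particular, for $M\geq2$ we have $C_M(k)=1$ if and only if $k\leq2$. Moreover, $2^{(k-3)/2}\leq C_2(k)\leq2^{k/2}$.
\end{theorem}

For integers $0\leq v\leq M$ and $L\geq0$, let
\begin{align*}
 A_v(L)\defeq\sum_{a_1+\cdots+a_L=v}\ \prod_{j=1}^L\frac{(M-a_j)!}{M!\,a_j!},
\end{align*}
where the $a_j$ are non-negative integers. Thus $A_0(L)=1$, and $A_v(0)=0$ for $v>0$. Suppose that a row has $L$ ones in one class and $L'$ in another, and must put masses $v/M$ and $1-v/M$ on them. The sum of $W$ over its possible choices is then $M!^2A_v(L)A_{M-v}(L')$. This sum is $1$ for $L=L'=1$.

\begin{lemma}\label{lem:A}
We have $A_v(L)\leq L^vA_v(1)$ and $v!\,A_v(L)\leq\big(M!\,A_M(L)\big)^{v/M}$, with the convention $0^0=1$. For fixed $M$ and $L\to\infty$, we have $A_v(L)\sim(L/M)^v/v!$.
\end{lemma}

\begin{IEEEproof}
Let $\xi_1,\xi_2,\ldots$ be the reciprocals of independent random variables with density $x^Me^{-x}/M!$ on $(0,\infty)$. Then $\mathbb{E}[\xi_j^a]=(M-a)!/M!$ for $0\leq a\leq M$, so $v!\,A_v(L)=\mathbb{E}[(\xi_1+\cdots+\xi_L)^v]$. The two inequalities are those of Minkowski and Jensen. For the asymptotics, the terms with all $a_j\leq1$ sum to $\binom{L}{v}M^{-v}$, and there are $O(L^{v-1})$ other terms, each at most $1$.
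\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:M}]
Write $\vomega\defeq\oM$. For the first claim, let $\mH$ be as in Lemma~\ref{lem:red} with at most two heavy rows, and consider~\eqref{eq:cone} for a row $i$ and a column $j\in N(i)$. Since $\vomega$ is constant on classes, we may assume that $j$ is the only element of $N(i)$ in its class $X_0$. Then row $i$ is heavy.

Suppose that it is the only heavy row, with $L$ ones in the other class $X_1$. By~\eqref{eq:sum} and Lemma~\ref{lem:tree}, $\vomega$ equals $1$ on $X_1$, while $\omega_j^M=M!^2A_M(L)\leq L^M$. This is the required inequality.

Otherwise there are two further classes $X_1$ and $X_2$. Let row $i$ have $L_1$ and $L_2$ ones in them, let the other heavy row have $K_1$ and $K_2$, and let $y_1$ and $y_2$ be the values of $\vomega$ on them. Keeping only those terms of~\eqref{eq:sum} in which row $i$ puts all its mass on $j$, we get
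\begin{align*}
 y_1^M\geq M!^2A_M(K_2),\qquad y_2^M\geq M!^2A_M(K_1).
\end{align*}
The two inequalities of Lemma~\ref{lem:A}, applied to the first and the second bracket respectively, now give
\begin{align*}
 \omega_j^M&=\sum_{v=0}^M\big[M!^2A_v(L_1)A_{M-v}(L_2)\big]\,\big[M!^2A_{M-v}(K_1)A_v(K_2)\big]\\
 &\leq\sum_{v=0}^ML_1^vL_2^{M-v}\binom{M}{v}y_1^vy_2^{M-v}=(L_1y_1+L_2y_2)^M.
\end{align*}
This proves the first claim.

For the lower bound in~\eqref{eq:CM}, take an expansion of~\eqref{eq:chain} with $r=k-1$ and $L=L'$. The description of the admissible masses in the proof of Lemma~\ref{lem:chain} gives, for every $l\neq*$,
\begin{align*}
 \Big(\frac{\omega_*}{\omega_l}\Big)^M=\sum_{v=0}^M\Big(\frac{A_v(L)A_{M-v}(L)}{A_M(L)}\Big)^{r}\ \longrightarrow\ \sum_{v=0}^M\binom{M}{v}^{r}\qquad(L\to\infty).
\end{align*}
Now apply~\eqref{eq:local} to row $0$. The limit exceeds $2^M$ when $M\geq2$ and $r\geq2$.

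For the upper bound, let $\mH$ again be as in Lemma~\ref{lem:red}. The number $\pi_l^M$ counts the $M$-tuples of perfect matchings of $\mH_{[n]\setminus l}$. By Lemma~\ref{lem:tree}, such a tuple is determined by the choices of the heavy rows. So the number of tuples whose matrices sum to a given $(a_{ij})$ is at most the product, over the heavy rows $i$, of $M!/\prod_ja_{ij}!$. Since $(M-a)!/M!\geq M^{-a}$, we have
\begin{align*}
 W(\vect{a})\geq\frac{M!}{M^M}\cdot\frac{M!}{\prod_ja_j!}\qquad\text{whenever }\sum_ja_j=M.
\end{align*}
Thus~\eqref{eq:sum} gives $\vomega\geq(M!/M^M)^{k/M}\,\vpi$. On the other hand, $\perm_{\mathrm{B},M}(\mT)\leq\perm(\mT)$ for all non-negative $\mT$ by~\cite[Th.~4]{HKV}, so $\vomega\leq\vpi$. As $\vpi\in\cone$, the bound follows.
\end{IEEEproof}

\begin{example}
The matrix
\begin{align*}
 \mH=\begin{bmatrix}1&1&1&0\\0&1&0&1\\0&1&1&1\end{bmatrix}
\end{align*}
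is used in~\cite{S} to illustrate the case at which the method of that paper stops. In the notation used there, $\oM=\big(\hat t_{3,M}^{\,1/M},\,1,\,(M+1)^{1/M},\,1\big)$, and the inequality $\hat t_{3,M}^{\,1/M}\leq1+(M+1)^{1/M}$ is verified by a plot. Since $\mH$ has two heavy rows, Theorem~\ref{thm:M} proves it for every $M$.
\end{example}

\section{Concluding Remarks}\label{sec:concl}

We showed that Smarandache's result for rows of weight at most two survives the addition of two arbitrary rows, for the Bethe permanent and for every cover degree. For the Bethe permanent and for each $M\geq2$, it does not survive a third. With $k\geq2$ heavy rows, the worst distortion of the Bethe permanent vector is exactly $2^{k-2}$. For applications, the pseudo-weight of $\oB$ should not be taken as an upper bound on $\wmin(\mH)$. The linear program of Remark~\ref{rem:lp} replaces a non-zero $\oB$ by a true pseudocodeword, whose pseudo-weight is such a bound.

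Two questions remain open. The first is the worst distortion as a function of the total number $m$ of rows. The matrices of Lemma~\ref{lem:chain} with $L=L'=2$ and $|X_0|=\cdots=|X_r|=2$ have $m=2k$ rows and distortion at least $\frac12(27/16)^{m/2-1}$. With the bound $2^{m/2}$ from the Introduction, this places the base of growth in $m$ between $3\sqrt3/4\approx1.299$ and $\sqrt2$. We have not determined it.

The second is the exact value of $C_M(k)$ for $M\geq2$ and $k\geq3$. The lower bound in~\eqref{eq:CM} is exact for $M=1$ and for $k=2$, and it tends to $C(k)$ as $M\to\infty$. It may be exact in general, but we have no proof.

\appendices

\section{Proof of Lemma~\ref{lem:dec}}\label{app:dec}

We use Alexandrov's inequality for permanents~\cite[Ch.~12]{LW}: if $Q(\vect{x},\vect{y})$ is the permanent of a square matrix with two variable rows $\vect{x},\vect{y}$ and fixed positive remaining rows, then
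\begin{align}\label{eq:AF}
 Q(\vect{x},\vect{y})^2\geq Q(\vect{x},\vect{x})\,Q(\vect{y},\vect{y})\qquad\text{for positive }\vect{x}\text{ and real }\vect{y}.
\end{align}

Append $\vect{p}$ to $\gamma$ as row $n=m+1$, and call the resulting doubly stochastic matrix $\mathbf{D}$. Assume first that $\mathbf{D}$ is positive. Then it is the mean of a distribution of full support on the permutation matrices. Hence the distribution of maximum entropy with mean $\mathbf{D}$ also has full support. By Lagrange multipliers, it gives each permutation $\sigma$ a probability proportional to $\prod_ia_{i\sigma(i)}$, for some positive matrix $(a_{ij})$. Define
\begin{align*}
 \gamma^l_{ij}\defeq\Pr[\sigma(i)=j\mid\sigma(n)=l]\qquad(i\in[m]).
\end{align*}
Then $\gamma=\sum_lp_l\gamma^l$, and $\gamma^l$ has row sums $1$ and deficiency $\vect{e}_l$.

Fix $i\in[m]$. Let $\vect{a}$ be row $i$ of $(a_{ij})$, and let $Q(\vect{x},\vect{y})$ be the permanent of $(a_{ij})$ with rows $i$ and $n$ replaced by $\vect{x}$ and $\vect{y}$. This is a symmetric bilinear form with $Q(\vect{e}_j,\vect{e}_j)=0$. Put
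\begin{align*}
 z_l\defeq Q(\vect{a},\vect{e}_l)>0,\qquad Z\defeq Q(\vect{a},\vect{a})=\sum_ja_{ij}z_j .
\end{align*}
For $\vect{y}=\vect{e}_j/z_j+\vect{e}_l/z_l$, we have $Q(\vect{a},\vect{y})=2$ and $Q(\vect{y},\vect{y})=2Q(\vect{e}_j,\vect{e}_l)/(z_jz_l)$. So~\eqref{eq:AF} gives $Q(\vect{e}_j,\vect{e}_l)\leq2z_jz_l/Z$, and
\begin{align*}
 \gamma^l_{ij}=\frac{a_{ij}\,Q(\vect{e}_j,\vect{e}_l)}{z_l}\leq\frac{2a_{ij}z_j}{Z}.
\end{align*}
The right side does not depend on $l$, and its sum over $j$ is $2$.

For general $\mathbf{D}$, apply this argument to $(1-\varepsilon)\mathbf{D}+\varepsilon\mathbf{J}/n$, where $\mathbf{J}$ is the all-one matrix. Let $\varepsilon\to0$ along a sequence on which all the $\gamma^l$ converge. The three relations of the lemma pass to the limit. Finally, if $p_l>0$, then $\gamma^l\leq\gamma/p_l$, so $\gamma^l$ vanishes wherever $\mH$ does. \hfill$\blacksquare$

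\section{Proof of Lemma~\ref{lem:info}}\label{app:info}

Put $\vect{q}\defeq\sum_lp_l\vect{q}^l$, and let $D(\cdot\|\cdot)$ denote relative entropy. Since $\Phi$ is concave, the left side of the lemma is at most $I\defeq h(\vect{q})-\sum_lp_lh(\vect{q}^l)$. For every probability vector $\vect{u}$ that is positive on $\supp(\vect{q})$,
\begin{align}\label{eq:golden}
 I=\sum_lp_lD(\vect{q}^l\|\vect{u})-D(\vect{q}\|\vect{u})\leq\sum_lp_lD(\vect{q}^l\|\vect{u}).
\end{align}
Choose a vector $\vect{w}$ with sum $2$ such that $\vect{w}\geq\vect{q}^l$ for all $l$. Taking $\vect{u}=\vect{w}/2$ gives $I\leq\log2$.

It remains to show that $I\leq\Phi(\vect{p})$. By concavity, $\eta(x)\geq x\log2$ on $[0,1/2]$. So if all $p_l\leq1/2$, then $\Phi(\vect{p})\geq\log2\geq I$. Otherwise, say, $x\defeq p_1>1/2$. We may assume that $x<1$, since $I=0$ for $x=1$. Take
\begin{align*}
 \vect{u}\defeq x\vect{q}^1+(1-x)(\vect{w}-\vect{q}^1)=(2x-1)\vect{q}^1+(1-x)\vect{w}.
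\end{align*}
This is a probability vector. The first expression shows that $\vect{u}\geq x\vect{q}^1$, and the second that $\vect{u}\geq(1-x)\vect{q}^l$ for all $l$. By~\eqref{eq:golden} and the subadditivity of $\eta$,
\begin{align*}
 I\leq-x\log x-(1-x)\log(1-x)=\eta\Big(\sum_{l\neq1}p_l\Big)+\eta(p_1)\leq\Phi(\vect{p}).
\end{align*}
This completes the proof. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:push}}\label{app:push}

Write $\vect{p}\defeq\vect{p}(\gamma)$, $\varepsilon\defeq p_l$ and $y\defeq1-\gamma_{il}$, so that $0<\varepsilon\leq y$. On $N(i)\setminus l$, define
\begin{align*}
 q_j\defeq\gamma_{ij}/y,\qquad u_j\defeq c_j/c_l .
\end{align*}
Both $\vect{q}$ and $\vect{u}$ are probability vectors, the second because row $i$ is tight at $l$. With column $l$ listed first, row $i$ of $\gamma$ is $(1-y,\,y\vect{q})$. Replace it by $(1-y+\varepsilon,\,(y-\varepsilon)\vect{q})$. The result $\gamma'$ lies in $\Gamma(\mH)$. Its deficiency $\vect{p}'$ has $p'_l=0$ and $p'_j=p_j+\varepsilon q_j$ for $j\in N(i)\setminus l$, and it agrees with $\vect{p}$ elsewhere.

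For $x\in[0,1]$, let
\begin{align*}
 \psi(x)\defeq S(1-x,\,x\vect{q})+x\sum_jq_j\log u_j=\eta(x)-\sum_j\eta(xq_j)-xD(\vect{q}\|\vect{u}),
\end{align*}
where the second form comes from~\eqref{eq:split}. By the definition of $F_{\vect{c}}$,
\begin{align}\label{eq:diff}
 F_{\vect{c}}(\gamma')-F_{\vect{c}}(\gamma)=\big[\psi(y-\varepsilon)-\psi(y)\big]-\big[\Phi(\vect{p}')-\Phi(\vect{p})\big].
\end{align}
The function $\psi$ is concave by Theorem~\ref{thm:V}, and $\psi(0)=0$. Hence $\psi(y)\leq\psi(y-\varepsilon)+\psi(\varepsilon)$, and
\begin{align*}
 \psi(y-\varepsilon)-\psi(y)\geq-\psi(\varepsilon)\geq\sum_j\eta(\varepsilon q_j)-\eta(\varepsilon).
\end{align*}
On the other hand, the subadditivity of $\eta$ gives
\begin{align*}
 \Phi(\vect{p}')-\Phi(\vect{p})=\sum_j\big[\eta(p_j+\varepsilon q_j)-\eta(p_j)\big]-\eta(\varepsilon)\leq\sum_j\eta(\varepsilon q_j)-\eta(\varepsilon).
\end{align*}
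So the difference in~\eqref{eq:diff} is non-negative. \hfill$\blacksquare$

\end{document}
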